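# Optimal Approximation Schemes for Anytime-Constrained Equilibria with Any Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of approximating anytime-constrained equilibria (ACE) when the numbers of players and budgets are part of the input. For a Markov game of size $N$ with horizon $H$ and $m$ budgets, existing algorithms use $(H/\epsilon)^{\Theta(m)}$ cost states. We give (1) a $(1/\epsilon)^{O(m)}\mathrm{poly}(N)$-time algorithm that exceeds each budget by at most a factor $1+\epsilon$ when costs are nonnegative, (2) an $N^{O(\log N/\epsilon^2)}$-time algorithm with additive violation $\epsilon H$ for any number of budgets, and (3) matching lower bounds under ETH and Gap-ETH. In particular, tabular games with nonnegative costs and one budget per player admit a polynomial-time approximation scheme for any number of players. Our main tool is an approximate counter operated by two opponents, either of whom can keep it accurate alone.

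## 1 Introduction

Every vehicle in a fleet has its own battery, and none may run flat at any point of a mission. Anytime constraints [18] express such requirements: accumulated costs must stay within budget at every step, with probability one. McMahan [15] brought these constraints to Markov games, defined anytime-constrained equilibria, and asked which games allow them to be approximated in polynomial time. His algorithm does so for a constant number of budgets. However, each additional player brings an additional budget, which leaves the following question:

> How hard is it to approximate an ACE when the numbers of players and budgets grow?

**Past Work.** The algorithms of [15, 18] append a rounded cumulative cost to the state. Rounding errors add up over $H$ steps, so each budget needs about $H/\epsilon$ levels. With $m$ budgets there are $(H/\epsilon)^{\Theta(m)}$ cost states. The bounds written $\mathrm{poly}(|G|,1/\epsilon^n)$ in [15], where $m=n$, absorb a factor $H^n$ and should be read with $n$ fixed.

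Better rounding cannot remove this factor. Wang [25] proved that a deterministic read-once branching program needs width $H^{\Omega(m)}$ to follow $m$ binary counters for $H\ge 3m$ steps, even with error $H/3$. Randomized counters are smaller, but they sometimes fail, which an anytime constraint does not allow.

**Our Contributions.** We give deterministic algorithms with optimal exponents, up to constant factors. The table suppresses factors polynomial in $N$ and $\log(1/\delta)$, where $\delta$ bounds the gain from deviating.

| Setting | Cost grid [15] | This work | Lower bound |
|---|---|---|---|
| Costs $\ge0$, violation $\epsilon B$ | $(H/\epsilon)^{O(m)}$ | $(1/\epsilon)^{O(m)}$ | $(1/\epsilon)^{\Omega(m)}$, ETH |
| The same, with one budget and at least two actions per player | $N^{O(\log(H/\epsilon))}$ | $N^{O(\log(1/\epsilon))}$ | $N^{\Omega(\log(1/\epsilon))}$, ETH |
| Costs in $[-1,1]$, violation $\epsilon H$, any $m$ | $(H/\epsilon)^{O(m)}$ | $N^{O(\log N/\epsilon^2)}$ | $N^{\Omega(\log N/\epsilon^2)}$, Gap-ETH |

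For simultaneous moves, our equilibria are correlated by a mediator who remembers its recommendations. For turn-based games and MDPs, they are deterministic and have $\delta=0$. They use threats and need not be subgame-perfect. In the last setting, we also obtain subgame perfection in the policy class of [15], still in quasi-polynomial time.

Our algorithms combine two ideas. First, we let two opponents operate a small counter, so that either one can keep it accurate with certainty. A single dynamic program then certifies both upper and lower bounds on what is achievable in the true game. Second, we assemble a general-sum equilibrium from one such program per player. We never tabulate vectors of promised values, which would bring back the factor $H^n$.

### 1.1 Related Work

**Constrained Planning.** Single-agent approximation schemes are known for a constant number of budgets [16, 17, 18]. The related multi-dimensional energy games are intractable in general [24] and pseudo-polynomial in fixed dimension [11]. Scheduling on $m$ unrelated machines is a deterministic one-state case of our problem. Even there, the best approximation scheme reported in [3] has the factor $(m/\epsilon)^{O(m)}$. See [4] for lower bounds on that problem.

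**Techniques.** Our counters draw on refereed computation [7], the replacement of probability by betting [22], and pessimistic estimators [20]. Keeping a simulated state near the real one resembles control with a guide [12]. Samples of size $O(\log m/\epsilon^2)$ are familiar from [13]. Playing a correlated equilibrium of min-max continuation values and punishing deviators is an idea of Solan and Vieille [23]. Our subgame-perfect variant uses standard merge-and-reduce summaries [2]. Our second lower bound groups clauses into blocks of square-root size, as in [1].

## 2 Equilibria

**Games.** A game has $n$ players, a finite state set, an initial state $s_1$, a horizon $H$, and budgets $B\in\mathbb Q^m$. At time $h$ and state $s$, player $i$ has a finite action set $\mathcal A_i$, which may depend on $(h,s)$. A joint action $a$ yields expected rewards $r_{i,h}(s,a)\in[0,1]$ and a random pair $(c,s')\sim P_h(s,a)$ of a cost vector and a next state. An *outcome* of $a$ is a pair in the support.

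All supports are finite. The input lists all data as rational numbers for every $(h,s,a)$ and has $N$ bits. A game is *turn-based* if at most one player has a choice at each $(h,s)$.

Let $x_h=\sum_{t<h}c_t$. Play is *$\Delta$-feasible* if almost surely $x_h\le B+\Delta$ for all $2\le h\le H+1$. It is *feasible* if this holds with $\Delta=0$. Vector operations are componentwise.

**Policies.** At each step, a policy draws a recommended joint action from a distribution that depends on the history and on earlier recommendations. Each player learns its own component, and the full recommendation is disclosed after the step. This is extensive-form correlation [9, 23]. A *deviation* of player $i$ chooses actions using everything $i$ has seen, while the others obey. A policy is *plain* if it ignores earlier recommendations, as the policies of [15] do.

**Definition 1 (Approximate ACE).** A *$(\Delta,\delta)$-ACE* is a policy together with sets of *permitted* actions at each history. These sets contain all actions that may be recommended, and for every player:

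1. Every feasible deviation almost surely uses only permitted actions.
2. Every deviation that uses only permitted actions is $\Delta$-feasible.
3. No such deviation increases the player's expected total reward by more than $\delta$.

A plain ACE is *subgame-perfect* if these conditions hold from every history realizable by a feasible policy.

In particular, the policy is $\Delta$-feasible and no feasible deviation gains more than $\delta$. For $\delta=0$, these are the requirements of [15]. Definition 1 also forces threats to respect the relaxed budgets.

**Regimes.** Fix $\epsilon,\delta\in(0,1/2]$.

- In the *relative regime*, costs are nonnegative, $B>0$, and $\Delta=\epsilon B$. We rescale so that $B=\mathbf 1$ and replace cost entries above $2$ by $2$. This preserves both feasibility and $\Delta$-feasibility. Set $\Lambda=4$.
- In the *additive regime*, costs lie in $[-1,1]^m$ and $\Delta=\epsilon H$. Set $\Lambda=H$.

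In both regimes $\Delta$ is now a scalar, and we set $\eta=\Delta/10$. A stream of at most $H$ cost vectors of the game is *admissible* if $\sum_t|c_{t,j}|\le\Lambda$ for every $j$. In the additive regime, every such stream is admissible. In the relative regime, it suffices that the total before the last step is at most $2$ in each coordinate.

## 3 Counters

A running policy can afford to remember the exact cumulative cost. Only the planning table has to be small. We therefore let parties who know the exact cost advise the table.

**Definition 2 (Refereed Counter).** A refereed counter has a finite state set $\mathcal Z$, estimates $\hat x:\mathcal Z\to\mathbb Q^m$, and an initial state $z_1$ with $\hat x(z_1)=0$. Each state $z$ and cost $c$ have a nonempty family of *menus*, which are nonempty subsets of $\mathcal Z$. When $c$ arrives, a *proposer* announces a menu, and a *chooser* selects the next state from it.

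The counter has *error* $\eta$ if each side has an *honest* online strategy with the following property. In every run on an admissible stream in which that side is honest, the state $z$ and the true total $x$ satisfy
$$\|\hat x(z)-x\|_\infty\le\eta .$$
We then call $z$ *accurate*.

The counter has *size* $W$ if $|\mathcal Z|\le W$ and the following take $\mathrm{poly}(N,W)$ time: listing the states and estimates, running the honest strategies, and finding a menu inside a given set of states or deciding that none exists.

For $f:\mathcal Z\to\mathbb Q$, define
$$T_c[f](z)=\max_{\text{menus }\Omega\text{ of }(z,c)}\ \min_{z'\in\Omega}f(z').$$
We can compute this value and a maximizing menu by testing the superlevel sets of $f$.

**Observation 1 (Steering).** Suppose a run is at $z$ and appending $c$ keeps its stream admissible.

- *Upward.* If the chooser has been honest, it can remain honest while we reach $z'$ with $f(z')\ge T_c[f](z)$. We simply propose a maximizing menu.
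- *Downward.* If the proposer has been honest, it can remain honest while we reach $z'$ with $f(z')\le T_c[f](z)$. We simply minimize $f$ over its menu.

In both cases $z'$ is accurate.

**Constructions.** Our first counter starts from unbiased rounding to a coarse grid. Either side may refine the grid of a coordinate that has drifted too far. An honest side needs only $m$ refinements in expectation, so few grids are ever used. To eliminate randomness, the proposer bets on the rounding and pays for refinements from its wealth, while the chooser selects the rounding.

**Lemma 1 (Grid Counter).** In both regimes there is a refereed counter of error $\eta$ and size $(1/\epsilon)^{O(m)}H$.

Our second counter applies the same betting to a sample of the stream.

**Lemma 2 (Sampling Counter).** In the additive regime there is a refereed counter of error $\eta$ and size $N^{O(\log(2m)/\epsilon^2)}$.

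In Sections 4 and 5, fix any refereed counter of error $\eta$ and size $W$.

## 4 Feasibility

An *$\alpha$-certificate* at $(h,s,x)$ is a deterministic joint policy that starts at time $h$, state $s$, and cumulative cost $x$, and surely keeps $x_t\le B+\alpha$ for all $t>h$. Let $Y^\alpha_h(s,x)$ be the set of first actions of such certificates. An $\alpha$-certificate at $x$ is also an $(\alpha+\|x-x'\|_\infty)$-certificate at $x'$. We call a certificate *executable* if it runs in $\mathrm{poly}(N,W)$ time.

**Observation 2 (Necessity).** Feasible play, with or without a deviation, almost surely uses only joint actions in $Y^0_h(s_h,x_h)$.

**Proposition 1 (Certificates).** Let $0\le\alpha\le7\eta$. Given $(h,s,x)$, we can compute a set $\tilde Y_h^\alpha(s,x)$ in $\mathrm{poly}(N,W)$ time. It contains $Y_h^\alpha(s,x)$, and each of its members comes with an executable $(\alpha+2\eta)$-certificate. In the relative regime, these two guarantees assume $x\ge-\eta$.

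For each counter state $z$, define the *inner* and *outer* action sets
$$\mathcal I_h(s,z)=\tilde Y_h^{\eta}(s,\hat x(z)),\qquad \mathcal O_h(s,z)=\tilde Y_h^{7\eta}(s,\hat x(z)).$$
If $z$ is accurate for a cumulative cost $x$, shifting certificates gives
$$Y^0_h(s,x)\subseteq\mathcal I_h(s,z)\subseteq Y^{4\eta}_h(s,x)\subseteq Y^{6\eta}_h(s,x)\subseteq\mathcal O_h(s,z).\tag{NEST}$$
Moreover, every member of $\mathcal O_h(s,z)$ then has an executable $10\eta$-certificate at $x$.

## 5 Computation

**Stage Games.** Sets of safe joint actions need not be products. We restrict play to a maximal product subset.

**Lemma 3 (Rectangles).** Let $Y$ be a nonempty set of joint actions, $u_i:Y\to[0,H]$, and $\theta\in(0,1]$. In polynomial time we can find a product $X=\prod_iX_i\subseteq Y$ and a distribution $\sigma$ with support $X$ such that, for every $i$:

1. If $\{b\}\times X_{-i}\subseteq Y$, then $b\in X_i$.
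2. For every $\phi:X_i\to X_i$, we have $\mathbb E_{a\sim\sigma}[u_i(\phi(a_i),a_{-i})-u_i(a)]\le\theta$.

**Threat Values.** Set $\theta=\delta/(4H^2)$. For each player $i$, we solve a zero-sum game in which the punishers use the outer set, while $i$ can insist only on the inner set. Equilibrium play will lie between the two sets. Consequently, one table bounds both what $i$ earns by obeying and what it earns after deviating.

**Definition 3 (Threat Table).** Let $U_{i,H+1}=0$. For $h\le H$, let
$$Q_{i,h}(s,z,a)=r_{i,h}(s,a)+\mathbb E_{(c,s')\sim P_h(s,a)}\,T_c[U_{i,h+1}(s',\cdot)](z).$$
For $b\in\mathcal A_i$, let
$$\mathrm{Col}(b)=\{a_{-i}:(b,a_{-i})\in\mathcal O_h(s,z)\},$$
$$\mathrm{Row}(b)=\{b\}\cup\{b':\{b'\}\times\mathrm{Col}(b)\subseteq\mathcal I_h(s,z)\}.$$
If $\mathcal O_h(s,z)=\varnothing$, set $U_{i,h}(s,z)=H+1-h$. Otherwise, obtain $U_{i,h}(s,z)$ by rounding the following down to a multiple of $\theta$:
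$$\min_{b:\,\mathrm{Col}(b)\ne\varnothing}\ \ \min_{\mu}\ \ \max_{b'\in\mathrm{Row}(b)}\ \mathbb E_{a_{-i}\sim\mu}\,Q_{i,h}(s,z,(b',a_{-i})).\tag{THR}$$
Here $\mu$ ranges over distributions on $\mathrm{Col}(b)$. By induction, $0\le U_{i,h}\le H+1-h$.

**The Policy.** The policy stores the exact cumulative cost and, after the first step, holds a certificate. It also simulates $n+1$ runs of the counter. In the *reference run*, with state $z^\circ$, both sides are honest. In *run $i$*, with state $z^i$, the chooser is honest. At a history $\tau$ with time $h$ and state $s$, the *promise* to player $i$ is $L_i(\tau)=U_{i,h}(s,z^i)$.

After an outcome $(c,s')$, we extend the reference run and steer run $i$ upward for $U_{i,h+1}(s',\cdot)$. If the reference run now has the larger value of this function, we replace run $i$ by a copy of it. The chooser has been honest throughout either run. Thus the next history $\tau'$ satisfies
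$$L_i(\tau')\ \ge\ \max\big\{T_c[U_{i,h+1}(s',\cdot)](z^i),\ U_{i,h+1}(s',z^\circ(\tau'))\big\}.\tag{PRO}$$

> **Algorithm 1 (Main Phase).** At a history $\tau$ ending in $(h,s,x)$:
> 1. Let $Y$ consist of $\tilde Y_h^{4\eta}(s,x)$ and the next action of the held certificate, if any. If $h=1$ and $Y=\varnothing$, report "Infeasible".
> 2. For $a\in Y$, let $u_i(a)=r_{i,h}(s,a)+\mathbb E[L_i(\tau')\mid\tau,a]$.
> 3. Apply Lemma 3. Permit the actions $X_i$ to player $i$, and recommend a draw from $\sigma$.
> 4. Hold a $6\eta$-certificate of the joint action played, and update the runs.
> 5. If player $i$ disobeyed, switch to Algorithm 2 for the rest of the game.

> **Algorithm 2 (Punishment of Player $i$).** Continue from the reference run. At $(h,s)$ with counter state $z$:
> 1. If $\mathcal O_h(s,z)=\varnothing$, follow the held certificate until the end, permitting only its actions.
> 2. Otherwise, let $(b,\mu)$ attain (THR). Mix $\mu$ with the uniform distribution on $\mathrm{Col}(b)$, giving the latter weight $\theta/H$.
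> 3. Recommend a draw from this mixture to the other players. Recommend $b$ to player $i$ and permit $\mathrm{Row}(b)$.
> 4. Hold a $10\eta$-certificate of the joint action played. On outcome $(c,s')$, steer the run downward for $U_{i,h+1}(s',\cdot)$.

Behavior is arbitrary after an action that is not permitted, or after disobedience by two different players.

**Lemma 4 (Promises).** From a main-phase history $\tau$ at time $h$, obedient play gives player $i$ expected reward at least $L_i(\tau)-(H+1-h)\theta$.

**Lemma 5 (Threats).** If punishment of $i$ begins at $\tau$ at time $h$, then permitted play gives $i$ expected reward at most $L_i(\tau)+2(H+1-h)\theta$ from then on.

**Theorem 1 (Reduction).** In $\mathrm{poly}(N,W,\log(1/\delta))$ time, we can either correctly report that no feasible policy exists or construct a $(\Delta,\delta)$-ACE. Its recommendation distribution at any history is computable within the same bound. For turn-based games, we can take the policy deterministic and $\delta=0$, in $\mathrm{poly}(N,W)$ time.

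## 6 Approximation

Substituting Lemmas 1 and 2 into Theorem 1 proves our main result.

**Theorem 2 (Approximation).** A deterministic algorithm either correctly reports infeasibility or outputs a $(\Delta,\delta)$-ACE in time

1. $(1/\epsilon)^{O(m)}\,\mathrm{poly}(N,\log(1/\delta))$ in either regime, and
2. $N^{O(\log(2m)/\epsilon^2)}\,\mathrm{poly}(\log(1/\delta))$ in the additive regime.

If all players have at least two actions at some common $(h,s)$, then $N\ge2^n$. This gives the following.

**Corollary 1 (Any Number of Players).** For such games with $m=O(n)$ budgets, the running time is $N^{O(\log(1/\epsilon))}\,\mathrm{poly}(\log(1/\delta))$ in either regime.

When $n=1$, every feasible policy is a feasible deviation, so the turn-based guarantee becomes optimality.

**Corollary 2 (Single Agent).** For a feasible anytime-constrained MDP, we can compute a deterministic $\Delta$-feasible policy whose value is at least the optimal feasible value. The time bounds are those of Theorem 2, without the dependence on $\delta$.

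Finally, a larger quasi-polynomial bound buys subgame perfection and removes the mediator's memory.

**Theorem 3 (Subgame Perfection).** In the additive regime, we can either correctly report infeasibility or compute a plain subgame-perfect $(\epsilon H,\delta)$-ACE in time $\exp(O(\log^5N/\epsilon^2))\,\mathrm{poly}(\log(1/\delta))$.

## 7 Hardness

The exponential time hypothesis (ETH) states that 3-SAT with $M$ clauses requires time $2^{\Omega(M)}$ [10]. We use Gap-ETH [6, 14] in its randomized, bounded-occurrence form [19]. It states that for some constants $d,\gamma>0$, bounded-error algorithms need time $2^{\Omega(M)}$ for the following task. Given a 3-CNF in which each variable occurs at most $d$ times, decide whether it is satisfiable or every assignment falsifies at least $\gamma M$ clauses.

Any algorithm with the guarantee of Theorem 2 distinguishes feasible games from games with no $\Delta$-feasible policy. Call this the *gap problem*.

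**Theorem 4 (Hardness).** There are constants $\kappa,\epsilon_0>0$ such that the following hold for every fixed rational $\epsilon\le\epsilon_0$, even for deterministic one-state games with zero rewards.

1. Under ETH, the relative gap problem has no $(1/\epsilon)^{\kappa m}\mathrm{poly}(N)$-time algorithm. It also has no $N^{\kappa\log(1/\epsilon)}$-time algorithm when each player has one budget and two actions.
2. Under Gap-ETH, the additive gap problem has no $N^{\kappa\log N/\epsilon^2}$-time algorithm.
3. Under randomized ETH, the additive gap problem has no $N^{\log N/(\log\log N)^C}$-time algorithm, for some constant $C$.

## 8 Conclusion

The number of budgets need not appear in the exponent of the horizon. With nonnegative costs, each budget multiplies the running time by a factor depending only on $\epsilon$. With violation $\epsilon H$, any number of budgets can be handled in quasi-polynomial time. Both exponents are optimal under standard hypotheses. It remains open whether subgame-perfect equilibria can be computed within the bounds of Theorem 2.

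## A Proofs for Section 3

Let $R$ denote $H$ minus the number of costs processed so far. For a vector $k\in\mathbb N^m$, write $|k|=\sum_jk_j$. A menu is always announced together with the parameters that define it.

### A.1 Proof of Lemma 1

Let $\zeta=1/\lceil160/\epsilon\rceil$, so that $4\zeta\Lambda\le\eta$. Divide all costs by $\Lambda$. It suffices to achieve error $4\zeta$ on streams with $\sum_t|c_{t,j}|\le1$. Put $\zeta_\ell=\zeta2^{-\ell}$, $g_\ell=\zeta_\ell^2$, and $M=2m+1$.

**States.** A state is a triple $(y,k,w)$ with
$$k\in\mathbb N^m,\qquad w\in H^{-1}\mathbb N,\qquad w+|k|\le M,\qquad y_j\in g_{k_j}\mathbb Z\cap[-2,2].$$
Its estimate is $y$. The initial state is $(0,0,m+1)$.

There are at most $2^{M+m}$ choices of $k$ and $MH+1$ choices of $w$. Given $k$, there are at most $\prod_j5/g_{k_j}\le4^M(5/\zeta^2)^m$ choices of $y$. This gives the claimed number of states.

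**Rounding.** For $\omega$ uniform in $[0,1)$, define
$$\xi_j^\omega=g_{k_j}\lfloor c_j/g_{k_j}+\omega\rfloor-c_j.$$
Let $y^\omega$ be $y+c+\xi^\omega$, clipped to $[-2,2]^m$. The vector $\xi^\omega$ takes at most $m+1$ values, and from now on $\omega$ indexes these values.

If $\varphi$ is the fractional part of $c_j/g_{k_j}$, then $\xi_j^\omega$ has mean zero and variance $g_{k_j}^2\varphi(1-\varphi)$. Since $\min(\varphi,1-\varphi)\le|c_j|/g_{k_j}$,
$$\mathbb E\,\xi_j^\omega=0,\qquad|\xi_j^\omega|\le g_{k_j},\qquad\mathbb E(\xi_j^\omega)^2\le g_{k_j}|c_j|.\tag{1}$$

**Menus.** A menu is specified by $p^\omega\in\{0,1\}^m$ and $w^\omega\in H^{-1}\mathbb N$ for each $\omega$, subject to
$$\mathbb E[w^\omega+|p^\omega|]\le w.\tag{2}$$
It contains every triple $(y^\omega,\,k+p^\omega+q,\,w^\omega)$ with $q\in\{0,1\}^m$ that is a state.

The grids are nested, so only the cap $M$ can disqualify a triple. By (2), some $\omega$ has $w^\omega+|p^\omega|\le w$. Taking $q=0$ shows that the menu is nonempty.

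To find a menu inside a set $E$, treat each $\omega$ separately. Minimize $w^\omega+|p^\omega|$ subject to all resulting states lying in $E$, and then check (2). The choice $w^\omega=M+1$ produces no states, so larger values are unnecessary. The search takes $4^m\mathrm{poly}(N,W)$ time.

**Audits.** An honest side privately keeps a level $\ell_j$ and a drift $d_j$ for each coordinate, both initially zero. Under rounding $\omega$, it *flags* $j$ if $|d_j+\xi_j^\omega|\ge\zeta_{\ell_j}$. A flagged coordinate increments $\ell_j$ and resets $d_j$ to zero. Every other coordinate adds $\xi_j^\omega$ to $d_j$. Let $f^\omega\in\{0,1\}^m$ be the vector of flags.

Both honest strategies below increment $k_j$ whenever they flag $j$, so $\ell_j\le k_j$. The net rounding error accumulated during level $\ell$ therefore has absolute value at most $\zeta_\ell+g_\ell\le2\zeta_\ell$. Summing over levels bounds the error by $4\zeta\le1$, under every possible rounding. Since $|x_j|\le1$, clipping never occurs.

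It remains to show that each side can always afford its flags. Define
$$\Psi=\sum_j\Big(\frac{d_j^2}{g_{\ell_j}}+1-\sum_{t\text{ processed}}|c_{t,j}|\Big)\ \ge0 .$$
Initially $\Psi=m$. Let $\Psi^\omega$ be its value after rounding $\omega$. By (1) and $g_{k_j}\le g_{\ell_j}$,
$$\mathbb E(d_j+\xi_j^\omega)^2/g_{\ell_j}\le d_j^2/g_{\ell_j}+|c_j|.$$
A flag replaces a term $(d_j+\xi_j^\omega)^2/g_{\ell_j}\ge1$ by zero. Hence
$$\mathbb E[\Psi^\omega+|f^\omega|]\le\Psi.\tag{3}$$

**Honest Proposer.** The proposer maintains $w\ge\Psi+R/H$, which holds initially. It announces
$$p^\omega=f^\omega,\qquad w^\omega=\big(\lceil H\Psi^\omega\rceil+R-1\big)/H .$$
Since $w^\omega\le\Psi^\omega+R/H$, inequality (3) implies (2). The invariant holds at every state of this menu.

**Honest Chooser.** The chooser maintains $w+|k|+\Psi\le M$, which also holds initially. By (2) and (3), some $\omega$ satisfies
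$$w^\omega+|p^\omega|+|f^\omega|+\Psi^\omega\le w+\Psi.$$
It selects this $\omega$ and $q=f^\omega$, preserving the invariant. Since $\Psi^\omega\ge0$, the resulting triple is a state and so belongs to the menu. ∎

### A.2 Proof of Lemma 2

Let $\zeta=\epsilon/10$ and $K=\lceil4\zeta^{-2}\ln(16m)\rceil$. If $H\le K$, store the entire stream and use singleton menus. Otherwise, let $\rho=K/H$ and $\lambda=\rho\zeta/2$.

**States and Menus.** A state consists of a list $y$ of at most $2K$ cost vectors and a number $w\in(8H)^{-1}\mathbb N\cap[0,1)$. Its estimate is $\hat x=\rho^{-1}\sum_{c\in y}c$. Initially the list is empty and $w=1/2$. There are at most $8H(N+1)^{2K}$ states.

Let $\omega$ be Bernoulli with mean $\rho$. Put $y^0=y$, and let $y^1$ append $c$ unless the list is full. A menu is specified by $w^0,w^1\in(8H)^{-1}\mathbb N$ with $\mathbb E\,w^\omega\le w$. It contains the pairs $(y^\omega,w^\omega)$ with $w^\omega<1$, and is therefore nonempty. Values $w^\omega>1$ are unnecessary, so menus can be enumerated.

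**Potential.** Define
$$\Psi=e^{-\lambda\zeta H+R\lambda^2/\rho}\sum_j2\cosh\big(\lambda(\hat x_j-x_j)\big)+2^{\mathrm{len}(y)-2K}(1+\rho)^R .$$
Initially $\Psi\le2me^{-K\zeta^2/4}+(e/4)^K\le1/4$. If $\Psi<1$, then $\|\hat x-x\|_\infty\le\zeta H=\eta$ and the list is not full.

In that case, the next error increment is $\xi_j=(\omega/\rho-1)c_j$. It has mean zero, $|\lambda\xi_j|\le1$, and $\mathbb E\,\xi_j^2\le1/\rho$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives $\mathbb E\,e^{\pm\lambda\xi_j}\le e^{\lambda^2/\rho}$. Also $\mathbb E\,2^\omega=1+\rho$. Therefore $\mathbb E\,\Psi^\omega\le\Psi$.

**Honest Proposer.** The proposer maintains $w\ge\Psi+R/(4H)$ by announcing grid points
$$w^\omega\in\Big[\Psi^\omega+\tfrac{R-1}{4H},\ \Psi^\omega+\tfrac R{4H}\Big].$$
Their mean is at most $w$, so they specify a menu. Every state has $w<1$, so $\Psi<1$ throughout.

**Honest Chooser.** The chooser maintains $w+\Psi+R/(8H)\le7/8$. It selects an $\omega$ minimizing $w^\omega+\Psi^\omega$ to within $1/(8H)$. The minimum is at most $w+\Psi$, so the invariant is preserved. It implies both $w^\omega<1$ and $\Psi^\omega<1$.

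Both invariants hold initially. Both strategies need $\Psi^\omega$ only to precision $1/(32H)$, so they run in polynomial time. ∎

## B Proofs for Section 4

### B.1 Proof of Observation 2

Suppose a history followed by the joint action $a$ has positive probability under feasible play. Play $a$, and at every later history choose any joint action of positive conditional probability. Every resulting history has positive probability under the original play, so it respects the budgets. This is a $0$-certificate beginning with $a$. ∎

### B.2 Proof of Proposition 1

Start a new counter at time $h$. We define $F_t(\cdot,\cdot)\in\{0,1\}$ for $t>h$ by backward induction. Call an action *good* at $(t,\tilde s,z)$ if each of its outcomes $(c,s')$ satisfies $T_c[F_{t+1}(s',\cdot)](z)=1$. Set $F_t(\tilde s,z)=1$ exactly when both of the following hold:

- $x+\hat x(z)\le B+\alpha+\eta$.
- Either $t=H+1$ or some action is good at $(t,\tilde s,z)$.

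Let $\tilde Y_h^\alpha(s,x)$ be the set of good actions at $(h,s,z_1)$. This takes $\mathrm{poly}(N,W)$ time.

**Completeness.** Follow an $\alpha$-certificate with an honest proposer, and consider all outcomes and all moves of the chooser. Every state reached after time $h$ is accurate, so it satisfies $x+\hat x(z)\le B+\alpha+\eta$.

Thus $F_{H+1}=1$ at every final position reached. If $F_{t+1}=1$ at all positions reached, the honest menus show that the certificate's action at time $t$ is good. By backward induction, its first action is good.

**Soundness.** Begin with any good action. After each outcome $(c,s')$ at time $t$, steer upward for $F_{t+1}(s',\cdot)$ and play another good action. Every position reached has $F=1$ and an accurate counter state. The true cumulative cost is therefore at most $B+\alpha+2\eta$.

**Admissibility.** Only the relative regime needs checking. In both arguments, induction bounds the stream's total before each step by $1+\alpha+2\eta+\eta\le2$, using $x\ge-\eta$. Hence the next step keeps the stream admissible. ∎

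## C Proofs for Section 5

### C.1 Proof of Lemma 3

Start with one point of $Y$. Add individual actions to the factors for as long as the product stays inside $Y$. This gives property 1.

Compute a correlated equilibrium of the ordinary finite game $(X,u)$ by linear programming. Mix it with the uniform distribution on $X$, giving the latter weight $\theta/H$. The support is now $X$, and any map $\phi$ gains at most $(\theta/H)H=\theta$. ∎

### C.2 Permitted Play

**Claim 1.** Suppose Algorithm 1 does not report infeasibility, and at most one player deviates, using only permitted actions. Then both algorithms are well defined, all counter states in use are accurate, and play is $\Delta$-feasible.

*Proof.* We use induction on time. Feasibility so far makes the next stream admissible. Every run has an honest side, so its state is accurate.

In the main phase, $Y$ is nonempty because the held certificate supplies an action after time $1$. By Proposition 1, every member of $Y$ has an executable $6\eta$-certificate, and
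$$Y^{4\eta}_h(s,x)\subseteq Y\subseteq Y_h^{6\eta}(s,x).\tag{4}$$
Permitted joint actions lie in $X\subseteq Y$.

During punishment, either the held certificate is followed, or the joint action lies in $\mathrm{Row}(b)\times\mathrm{Col}(b)$. By Definition 3 and (NEST), this product lies in $\mathcal O_h(s,z)$. In every case the action has an executable $10\eta$-certificate, so the next cumulative cost is at most $B+\Delta$. ∎

### C.3 Proof of Lemma 4

Fix $\tau$ and any $b\in X_i$. Form $\mathrm{Col}(b)$ and $\mathrm{Row}(b)$ at the accurate state $z^i$. By (NEST) and (4),
$$\mathcal I_h(s,z^i)\subseteq Y\subseteq\mathcal O_h(s,z^i).$$
The second inclusion gives $X_{-i}\subseteq\mathrm{Col}(b)$. If $b'\in\mathrm{Row}(b)\setminus\{b\}$, the first inclusion then gives $\{b'\}\times X_{-i}\subseteq Y$. By Lemma 3, $\mathrm{Row}(b)\subseteq X_i$.

Use $b$ and the marginal $\sigma_{-i}$ as candidates in (THR). We obtain
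$$L_i(\tau)\le\max_{b'\in X_i}\mathbb E_\sigma\,Q_{i,h}(s,z^i,(b',a_{-i}))\le\max_{b'\in X_i}\mathbb E_\sigma\,u_i(b',a_{-i})\le\mathbb E_\sigma\,u_i(a)+\theta .$$
The second inequality uses the first term of (PRO). The third uses Lemma 3 with a constant map.

Thus obedient play satisfies $L_i(\tau)\le\mathbb E[r_{i,h}+L_i(\tau')]+\theta$. Since $L_i=0$ at time $H+1$, summing over the remaining steps proves the lemma. ∎

### C.4 Proof of Lemma 5

We show by backward induction that permitted play from $(h,s,z)$ earns at most $U_{i,h}(s,z)+2(H+1-h)\theta$.

**Base Case.** At time $H+1$, both sides are zero.

**Inductive Step.** If $\mathcal O_h(s,z)$ is empty, then $U_{i,h}(s,z)=H+1-h$ bounds all remaining reward.

Otherwise, every permitted action has expected $Q_{i,h}$ at most $U_{i,h}(s,z)+2\theta$ against the punishers' mixture. One $\theta$ accounts for rounding, and the other for mixing. Downward steering ensures
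$$U_{i,h+1}(s',z')\le T_c[U_{i,h+1}(s',\cdot)](z)$$
for every outcome. The induction hypothesis and the definition of $Q_{i,h}$ complete the step.

Punishment starts from the reference run, whose proposer has been honest. The second term of (PRO) gives $U_{i,h}(s,z^\circ)\le L_i(\tau)$. ∎

### C.5 Proof of Theorem 1

If Algorithm 1 reports infeasibility, then $Y_1^0(s_1,0)$ is empty. By Observation 2, the report is correct. Otherwise, Claim 1 gives condition 2 of Definition 1.

**Condition 1.** Consider the first time a deviation uses an action $b'$ that is not permitted, with positive probability.

In the main phase, the other players' actions have support $X_{-i}$ conditional on everything $i$ knows. By Lemma 3, the joint action leaves $Y\supseteq Y_h^0(s,x)$ with positive probability.

During punishment, their actions have support $\mathrm{Col}(b)$. Since $b'\notin\mathrm{Row}(b)$, the joint action leaves $\mathcal I_h(s,z)\supseteq Y_h^0(s,x)$ with positive probability. If instead step 1 of Algorithm 2 has been triggered, then $Y^0$ was already empty at that time.

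In each case, Observation 2 shows that the deviation is infeasible.

**Condition 3.** Let $\Gamma_h$ be player $i$'s largest gain from a permitted deviation, over all main-phase histories at time $h$. Then $\Gamma_{H+1}=0$. A best deviation may be taken deterministic, so its first step is a map $\phi:X_i\to X_i$. Condition on the recommendation $a$.

- If $\phi(a_i)=a_i$, the gain is at most $\Gamma_{h+1}$.
- Otherwise, deviating earns at most $u_i(\phi(a_i),a_{-i})+2H\theta$ by Lemma 5. Obeying earns at least $u_i(a)-H\theta$ by Lemma 4.

In both cases, the gain is at most $u_i(\phi(a_i),a_{-i})-u_i(a)+3H\theta+\Gamma_{h+1}$. Averaging and applying Lemma 3 gives $\Gamma_h\le\Gamma_{h+1}+4H\theta$. Hence $\Gamma_1\le4H^2\theta=\delta$.

**Running Time.** There are $\mathrm{poly}(N,W)$ calls to Proposition 1, evaluations of $T_c$, and linear programs. Rounding the threat tables keeps their entries to $\mathrm{poly}(N,\log(1/\delta))$ bits. The same bounds cover each step of the policy.

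**Turn-Based Games.** Take $\theta=0$, with no rounding or mixing. Take $X=Y$, and let $\sigma$ select the mover's best action. Every matrix in (THR) has one row or one column, so $\mu$ can also be pure.

Full support was used only for condition 1. It is unnecessary here, because a player with a choice faces a unique $a_{-i}$. Table entries have denominators dividing the $H$-th power of the product of the input denominators, so their length is polynomial. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 3

**Summary.** Let $L=\lceil\log_2(2H)\rceil$ and $k=\lceil16L^2\ln(2m)/\epsilon^2\rceil$. Keep a buffer at each level $0\le\ell<L$, whose vectors have weight $2^\ell$. The estimate $\hat x$ is the weighted sum of all stored vectors. New costs enter level $0$.

When a buffer reaches $2k$ vectors, pair them. Promote one vector from each pair to the next level and discard the other. This changes the estimate by $2^\ell\sum\pm(c-c')$, summed over the pairs.

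By Hoeffding's inequality, random signs make the sum's $\ell_\infty$ norm at most $4\sqrt{k\ln(2m)}$ with probability at least $1/2$. Pessimistic estimators [20] find such signs deterministically in polynomial time.

Level $\ell$ is halved at most $H/(k2^{\ell+1})$ times. Thus the error never exceeds
$$2LH\sqrt{\ln(2m)/k}\le\epsilon H/2.$$
The summary $z$ is a function of the history. It takes at most $(N+1)^{2kL}=\exp(O(\log^5N/\epsilon^2))$ values.

**Good Actions.** Define $F$ and good actions as in Appendix B.2, starting from time $1$. Use the deterministic update of $z$ and the test $\hat x(z)\le B+\epsilon H/2$. The summary is accurate at every history, which has two consequences:

- Every action of $Y_h^0(s,x)$ is good, by backward induction along its certificate.
- After a good action, the true cost is at most $B+\epsilon H$, and another good action exists unless the game has ended.

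Report infeasibility if no initial action is good. By Observation 2, every nonterminal history realizable by a feasible policy has a good action.

**Equilibrium.** Let $\theta=\delta/(2H)$ and $\bar V_{i,H+1}=0$. Work backward over the triples $(h,s,z)$ that have a good action. Apply Lemma 3 to the good actions, with
$$u_i(a)=r_{i,h}(s,a)+\mathbb E\,\bar V_{i,h+1}(s',z').$$
Recommend $\sigma$ and permit $X_i$. Let $\bar V_{i,h}(s,z)$ be $\mathbb E_\sigma u_i$, rounded down to a multiple of $\theta$. This policy is plain.

Start from any history that has a good action. Condition 1 follows from maximality and full support, as in Appendix C.5. Condition 2 holds because permitted joint actions are good. By backward induction, obeying earns at least $\bar V_{i,h}$, while permitted deviations earn at most $\bar V_{i,h}+2(H+1-h)\theta$. This gives condition 3. ∎

## E Proofs for Section 7

### E.1 Proof of Theorem 4, Part 1

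Under ETH, positive 1-in-3-SAT with $M$ clauses requires time $2^{\Omega(M)}$, by the standard linear-size reduction [10, 21]. Let $q=\lfloor\log_4(1/\epsilon)\rfloor\ge1$. Partition the clauses into $\lceil M/q\rceil$ groups of size at most $q$.

Within a group, give the clauses weights $1,4,4^2,\ldots$, and let $\beta$ be their sum. Let $\alpha_v$ be the total weight of the occurrences of variable $v$ in that group. Then $\sum_v\alpha_v=3\beta$. No carries occur in base four, so an assignment satisfies the group exactly when $\sum_{v\text{ true}}\alpha_v=\beta$.

At step $v$, one player sets variable $v$. Each group has two budgets, $\beta$ and $2\beta$. Setting $v$ true charges $\alpha_v$ to the first, and setting it false charges $\alpha_v$ to the second. Both budgets are respected exactly when the group is satisfied.

All costs and budgets are integers, and all budgets are below $4^q\le1/\epsilon$. Hence $\epsilon B$-feasibility is the same as feasibility.

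We have $m=2\lceil M/q\rceil$, so $(1/\epsilon)^m=2^{O(M)}$ with an absolute constant once $M$ is large. This proves the first claim for small $\kappa$.

For the second claim, add players with two irrelevant actions until $n=m$. Then $N=2^m\mathrm{poly}(M)$, and $N^{\kappa\log(1/\epsilon)}=2^{O(\kappa M)}\mathrm{poly}(M)$ for fixed $\epsilon$. ∎

### E.2 Proof of Theorem 4, Parts 2 and 3

Take a gap formula with $M$ clauses and constants $d,\gamma$. Throughout, $M$ is sufficiently large in terms of $\epsilon$, and implied constants depend only on $d$ and $\gamma$.

**Links.** A *labeling* assigns to each clause a satisfying assignment of its own variables. A *link* is a triple $(v,C,C')$, where $C<C'$ are clauses containing $v$. It is *broken* if their labels disagree on $v$. Each clause belongs to at most $3d$ links.

A satisfiable formula has a labeling with no broken links. In a no-instance, every labeling breaks at least $\gamma M$ links. Indeed, give each variable the value it has in its first clause. Every falsified clause then has a broken link to an earlier clause, and these links are distinct.

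**Actions.** Let $b=\lceil\epsilon\sqrt M\rceil$ and $H=\lceil M/b\rceil$. Split the clauses into $H$ blocks of size at most $b$. At step $h$, one player labels block $h$, so there are at most $7^b$ actions.

Associate with action $a$ a vector $u_{h,a}$ indexed by links. At $(v,C,C')$, add the value of $v$ in the label of $C$ if $C$ is in the block. Subtract its value in the label of $C'$ if $C'$ is in the block.

This vector has at most $3db$ nonzero entries, all $\pm1$. Each link involves at most two blocks. For a full labeling, $\sum_hu_{h,a_h}$ is $\pm1$ on broken links and zero elsewhere.

**Costs.** Let $\nu=\lceil\sqrt{3db}\rceil$ and $\beta=\gamma/(24d)$. Fix a positive integer $L$ such that $\tau:=2e^{2-L}\le\beta/160$, and assume $\epsilon\le\tau/L$. Put
$$w=2L\epsilon H,\qquad F=\frac{w^2}{\beta H}=\Theta(\epsilon\sqrt M),$$
and choose an integer $m\in[e^{18F},e^{19F}]$.

For each of the $m$ budgets, independently draw a uniform sign vector $g$ indexed by links. Let $X_{h,a}=\langle g,u_{h,a}\rangle/\nu$, and let $X'_{h,a}$ be its truncation to $[-L,L]$. The cost of action $a$ is
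$$\tfrac12+\tfrac{1}{2L}X'_{h,a}\in[0,1],$$
and the budget is $H/2+\epsilon H$. Since costs are nonnegative, only the final total matters.

Fix a labeling and one budget. Write $X_h=X_{h,a_h}$ and $D_h=X_h-X'_{h,a_h}$, and let $X$ and $D$ be their sums over $h$. The budget is respected exactly when $X-D\le w$. It is exceeded by more than $\epsilon H$ exactly when $X-D>2w$.

**Truncation Error.** We have $\mathbb E\,e^{tX_h}\le e^{t^2/2}$. Also $|D_h|\le|X_h|$, and $D_h=0$ unless $|X_h|>L$. Therefore
$$\mathbb E[\cosh D_h-1]\le e^{-L}\,\mathbb E\,e^{2|X_h|}\le\tau.$$
The variable $D_h$ is symmetric, so for $|t|\le1$,
$$\mathbb E\,e^{tD_h}=\mathbb E\cosh(tD_h)\le1+t^2\tau\le e^{t^2\tau}.$$

Finner's inequality [8] states that $\mathbb E\prod_hf_h\le\prod_h(\mathbb Ef_h^2)^{1/2}$ for nonnegative functions of independent variables, provided each variable occurs in at most two functions. It gives $\mathbb E\,e^{tD}\le e^{2t^2\tau H}$ for $|t|\le1/2$. Apply Markov's inequality with $|t|=w/(4\tau H)\le1/2$ to obtain
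$$\Pr[D\ge w],\ \Pr[D\le-w]\ \le\ e^{-w^2/(8\tau H)}\le e^{-20F}.\tag{5}$$

**Completeness.** A labeling with no broken links has $X=0$. By (5), it respects all budgets with probability at least $1-e^{-F}$.

**Soundness.** In a no-instance, $\nu X$ is a sum of $k$ independent signs, where $\gamma M\le k\le3dM$. Since $\nu^2\le12db$ and $H\le2M/b$, we have $k/\nu^2\ge\beta H$.

Choose an integer $r\in[3w\nu,4w\nu]$ with the parity of $k$. Then $r=O(M^{3/4})$, so $r\le k$. We use the standard binomial estimate
$$2^{-k}\binom{k}{pk}\ge\frac{e^{-k\,\mathrm{KL}(p\|1/2)}}{k+1},\qquad \mathrm{KL}(p\|1/2)\le(2p-1)^2.$$
With $p=(k+r)/(2k)$, it gives
$$\Pr[X\ge3w]\ge\frac{e^{-r^2/k}}{k+1}\ge\frac{e^{-16F}}{3dM+1}.$$
Together with (5), this yields $\Pr[X-D>2w]\ge e^{-17F}$.

The budgets are independent, so the labeling is $\epsilon H$-feasible with probability at most $\exp(-e^F)$. There are at most $7^M$ labelings. With probability $1-o(1)$, none is $\epsilon H$-feasible, and then neither is any randomized policy.

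**Size.** The game is constructed in $\mathrm{poly}(N)$ time, and $\log N=\Theta(b+F)=\Theta(\epsilon\sqrt M)$. An algorithm running in time $N^{\kappa\log N/\epsilon^2}$ would decide the formula in randomized time $2^{O(\kappa M)}$. For small $\kappa$, this contradicts Gap-ETH and proves part 2.

For part 3, Dinur's PCP theorem [5], with degree reduction [19], maps a 3-CNF of size $M_0$ in polynomial time to a bounded-occurrence gap formula with $M=M_0(\log M_0)^{O(1)}$ clauses. For fixed $\epsilon$, we have $\log\log N=\Theta(\log M)$. Hence $N^{\log N/(\log\log N)^C}=2^{o(M_0)}$ for a sufficiently large constant $C$, contradicting randomized ETH. ∎
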